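\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\MSE}{\Err^{\rm MSE}}

\title{Sharp Bounds for Networked Information Aggregation\\
at Every Depth and for Every Feature Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked information aggregation, each learner on a path fits a linear
predictor from its own features and its parent's prediction. The standard hard
distribution, due to \citet{krr}, has $k$ telescoping features. When these are
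assigned cyclically, \citet{pal} and \citet{bateni-rates} prove that the mean
squared error after $p\le k-1$ passes is $\Omega(1/\sqrt p)$. For arbitrary
assignments, the known lower bound on this distribution is $1/(D+1)$ at depth
$D<k$.

We remove the restrictions on both the order and the depth. Every assignment of
single features has error $\Omega(D^{-1/3})$ up to depth $k^3$, and
$\Omega(k^{-1})e^{-O(D/k^3)}$ afterwards. These bounds are attained up to the
constants, and we obtain the corresponding result for learners with several
features. For the cyclic order, we show that the error is
$\Theta\bigl(\cos^{4p}(\frac{\pi}{k-1})/\min\{\sqrt p,k\}\bigr)$ for all $p$,
and that it is asymptotic to $\frac{\Gamma(3/4)}{\Gamma(1/4)}p^{-1/2}$ when
$1\ll p\ll k^2$. On the Gaussian instance, the results extend to the logistic
loss and other regular convex losses, with exact leading constants.
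\end{abstract}

\tableofcontents

\section{Problem Setup}

We use the model of \citet{krr}, with at most one parent per learner. The
ancestors of a learner then form a path, so we consider learners
$1\to2\to\cdots\to D$. There is a label $Y$ and a collection of features. An
\emph{allocation} gives each learner $t$ a subset $\mathcal X_t$ of the
features. Starting from $\widehat Y_0=0$, learner $t$ outputs
\[
\widehat Y_t\in\arg\min\bigl\{\E\,\ell(f,Y):
f\in\operatorname{span}(\mathcal X_t\cup\{\widehat Y_{t-1}\})\bigr\}.
\]
Its error is $\Err^\ell(t)=\E\,\ell(\widehat Y_t,Y)$, which is nonincreasing in
$t$. For the squared loss we write $\MSE(t)$.

Throughout, $c$ and $C$ are positive absolute constants whose values may change
between occurrences. We write $A\asymp B$ for $cB\le A\le CB$, and $\|\cdot\|$
for the Euclidean norm and its operator norm.

\section{Main Results}

\paragraph{The instance family.}
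Let $Z_1,\ldots,Z_k$ be centered, uncorrelated random variables of unit
variance, and put $Z_0=0$. The features and the label are
\[
X_j=Z_j-Z_{j-1}\quad(1\le j\le k),\qquad Y=Z_k=X_1+\cdots+X_k .
\]
The \emph{Gaussian instance}, with independent standard normal $Z_j$, is the
distribution of \citet{krr}. The general family is that of \citet{pal}. The
\emph{cyclic allocation} gives one feature to each learner, in the order
$X_1,\ldots,X_k,X_1,\ldots$. For this allocation,
$\Err^\ell_p=\Err^\ell(pk)$ denotes the error after $p$ passes.

\subsection{Least Squares Regression}

The main theorem of \citet{pal} is the bound $\MSE_p\ge1/(36\sqrt p)$ for the
cyclic allocation and $p\le k-1$. \citet{bateni-rates} obtain $1/(48\sqrt p)$
in the same range. For arbitrary single-feature allocations,
\citet[Theorem 5.9]{krr} prove $\MSE(D)\ge1/(D+1)$ for $D<k$, and their bound
holds on every DAG. Our first result determines what the best allocation can
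achieve on a path.

\begin{theorem}[Every allocation, every depth]\label{thm:any}
Let $1\le b\le(k-1)/6$ and $D\ge1$ be integers. For every instance in the
family,
\begin{equation}\label{eq:any}
\frac{c\,e^{-Cb^3D/k^3}}{\min\{bD^{1/3},k\}}
\;\le\;\min\ \MSE(D)\;\le\;
\frac{C\,e^{-cb^3D/k^3}}{\min\{bD^{1/3},k\}},
\end{equation}
where the minimum is over all allocations with at most $b$ features per
learner. Moreover, if $b=1$ and no feature is given to more than $p\ge1$
learners, then
\begin{equation}\label{eq:anyp}
\MSE(D)\ge\frac{c\,e^{-Cp/k^2}}{\min\{\sqrt p,k\}} .
\end{equation}
\end{theorem}

Inequality \eqref{eq:anyp} extends the $\Omega(1/\sqrt p)$ bound from one order
to all orders, and from $p<k$ to $p\le k^2$. For paths, \eqref{eq:any} raises
the allocation-independent bound from $1/(D+1)$ to the optimal order
$D^{-1/3}$, and extends its range from $D<k$ to $D\le k^3$. In particular,
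reaching error $1/k$ with single features requires depth $\Omega(k^3)$. With two
parents per learner, depth $O(k)$ already gives zero error
\citep{bateni-networks}.

For the cyclic allocation we can be more precise.

\begin{theorem}[Cyclic allocation, every depth]\label{thm:cyclic}
For every instance in the family with $k\ge4$, and every $p\ge1$,
\[
\MSE_p\asymp\frac{\cos^{4p}\bigl(\pi/(k-1)\bigr)}{\min\{\sqrt p,k\}} .
\]
\end{theorem}

\begin{theorem}[Exact constant]\label{thm:constant}
As $p\to\infty$ and $p/k^2\to0$,
\[
\sqrt p\,\MSE_p\longrightarrow c_\star:=\frac{\Gamma(3/4)}{\Gamma(1/4)}
\approx0.338 .
\]
\end{theorem}

The best earlier asymptotic lower bound had constant about
$1/3.75\approx0.267$ \citep{pal}. To our knowledge, no $O(1/\sqrt p)$ upper
bound uniform in $k$ was known.

These statements should be distinguished from the minimax rates over
distributions with bounded feature moments and bounded coefficient $\ell_1$
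norm. Those rates are already optimal, and we do not change them. If every $M$
consecutive learners see all features, the rate is $\Theta(\min\{1,M^2/D\})$
\citep{bateni-rates}. For the best single-feature allocation it is
$\Theta(1/D)$ \citep{bateni-networks}. Both lower bounds use other
distributions, chosen as a function of $D$, whereas here one distribution is
analyzed at all depths. On the present family the $\ell_1$ norm is $k$, so the
covered-path upper bound gives only $\MSE_p=O(k^3/p)$. \citet{bateni-rates}
also prove geometric convergence on covered paths for each fixed distribution.
Theorem~\ref{thm:cyclic} identifies the exact rate for the cyclic example.

\subsection{Logistic Regression}

Let $\sigma(y)=1/(1+e^{-y})$ and
$\ell_{\rm logistic}(\hat y,y)=\log(1+e^{\hat y})-\sigma(y)\hat y$. This gives
the logit-passing model of \citet{bateni-class}, with a binary label of
conditional mean $\sigma(Y)$. For any loss, write
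$\Err^{\ell,\star}=\E\,\ell(Y,Y)$.

\begin{theorem}[Logistic loss]\label{thm:logistic}
On the Gaussian instance, Theorems~\ref{thm:any} and~\ref{thm:cyclic} hold with
the excess logistic loss in place of the mean squared error. As $p\to\infty$
and $p/k^2\to0$,
\[
\sqrt p\,\bigl(\Err^{\rm logistic}_p-\Err^{\rm logistic,\star}\bigr)
\longrightarrow\tfrac12c_\star\,\E\sigma'(Z_1)\approx0.035 .
\]
\end{theorem}

\subsection{General Convex Loss}

Let $\ell$ be convex in its first argument. On the Gaussian instance, put
$L(a)=\E\,\ell(\sum_ja_jZ_j,Z_k)$. We assume that
\begin{equation}\label{eq:reg}
L\text{ is finite, differentiable, $\mu$-strongly convex on }\{\|a\|\le2\},
\text{ and minimized at }e_k.\tag{Regular}
\end{equation}
This is the first of the two regularity conditions of \citet{pal}. The second
is not needed.

\begin{theorem}[General loss]\label{thm:general}
Under \eqref{eq:reg} there is a function $\Psi$, depending only on $\ell$, with
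$\Psi(\varepsilon)\ge\mu\varepsilon/2$ on $[0,1]$, such that for every
allocation and every $D$,
\[
\Err^\ell(D)-\Err^{\ell,\star}=\Psi\bigl(\MSE(D)\bigr).
\]
If $L$ is also $C^2$ near $e_k$, then $\Psi(\varepsilon)\le C_\ell\varepsilon$
on $[0,1]$ and $\Psi(\varepsilon)=(\nu/2+o(1))\varepsilon$ as
$\varepsilon\to0$, where $\nu=\partial_{a_1}^2L(e_k)$.
\end{theorem}

\section{Overall Proof Technique}

\begin{enumerate}[leftmargin=*]
\item We track each predictor only up to scale. Its negated coefficients on
$Z_{k-1},\ldots,Z_1$ form a nonnegative mass profile on a line, and learners
average this profile over intervals (Lemma~\ref{lem:maps}). This extends the
vertex transformations of \citet{pal} to arbitrary feature sets. We also use
that paper's observation that the error is large whenever much of the mass lies
near the label.

\item We bound how fast any sequence of averages can remove mass from a window
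(Lemma~\ref{lem:survival}). The potential is a weighted sum of logarithms, an
idea from the heat kernel estimates of \citet{nash}. On a window of width $r$,
one pairwise average lowers the normalized potential by $O(r^{-3})$. Related
cubic bounds are known for maximum overhang \citep{overhang}, controlled
diffusion \citep{fpr}, and random averaging on a path \citep{msw}. We need a
bound that remains valid when the surviving mass is exponentially small.

\item A greedy allocation matches the lower bound. Greedy selection is standard
in approximation theory \citep{bcdd} and was used in this model by
\citet{bateni-networks}. Our analysis, like that of
Lemma~\ref{lem:inv}(c), uses a discrete inequality of Nash type.

\item In the cyclic order, a pass is a linear map followed by adding mass $g_p$
at one end, as in \citet{pal}. \citet{bateni-rates} interpret this map as a
killed random walk. Its spectrum gives Theorem~\ref{thm:cyclic}.

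\item The exact constant depends on the nonlinear terms $g_p$. We find an exact
quadratic identity for them (Lemma~\ref{lem:inv}(a)). In the scaling limit it
becomes an integral equation, which forces $g_p$ to be asymptotically
proportional to $p^{-3/4}$.
\end{enumerate}

For other losses we use the conditioning argument of \citet{li-duan}. It was
applied to this model by \citet{pal}, and \citet{bateni-rates} prove a transfer
theorem of the same kind for the logistic loss.

\section{Least Squares Regression}\label{sec:ls}

Lemmas stated here without proof are proved in Appendix~\ref{app}.

\subsection{Vertex transformations}

Put $n=k-1$, and index the features from the label by $\xi_i=X_{k-i}$ for
$0\le i\le n$. Learner $t$ sees $\{\xi_i:i\in B_t\}$, where
$B_t\subsetneq\{0,\ldots,n\}$. For $U=(U_0,\ldots,U_n)$, let
$u_i=U_{i-1}-U_i$ for $1\le i\le n$. Then
\[
f_U:=\sum_{i=0}^nU_i\xi_i=U_0Z_k-\sum_{i=1}^nu_iZ_{k-i}.
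\]
If $U_0\ne0$, the best multiple of $f_U$ has mean squared error
\begin{equation}\label{eq:kappa}
\frac{\kappa}{1+\kappa},\qquad\text{where}\quad
\kappa=\kappa(U)=\frac{\|u\|^2}{U_0^2}.
\end{equation}
A \emph{run} of $B_t$ is a maximal set of consecutive indices in $B_t$.

\begin{lemma}[Vertex transformations]\label{lem:maps}
Let $U^0=0$. Obtain $U^t$ from $U^{t-1}$ by keeping the coordinates outside
$B_t$, and treating each run $\{i,\ldots,j\}$ of $B_t$ as follows.
\begin{enumerate}[label=\textup{Type \Roman*.},leftmargin=*]
\item If $j=n$, set $u_i,\ldots,u_n$ to zero. This adds their former sum to
$U_n$.
\item If $0<i\le j<n$, replace $u_i,\ldots,u_{j+1}$ by their mean.
\item If $i=0$, treat this run last, and set $u_1=\cdots=u_{j+1}=g$. Here
$g=\sum_{l>j+1}u_l^2/U_{j+1}$ if $U_{j+1}>0$, and $g=1$ otherwise.
\end{enumerate}
Then $U^t_0\ge U^t_1\ge\cdots\ge U^t_n\ge0$, and $\widehat Y_t$ is the best
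multiple of $f_{U^t}$.
\end{lemma}

The indices of $u$ that a run overwrites form its \emph{block}. Distinct runs
of $B_t$ have disjoint blocks.

\subsection{Cumulative-sum lower bound}

Regard $u_x$ as the mass at site $x\in\{1,\ldots,n\}$, and $U_n$ as the mass at
an absorbing site $\infty$. Thus $U_i$ is the total mass beyond site $i$.
Consider a particle that moves at step $t$ as follows. In a Type I block it
goes to $\infty$. In a Type II block it goes to a uniformly random site of the
block. In a Type III block it is deleted. Elsewhere it stays put. By
Lemma~\ref{lem:maps}, the mass evolves by this transition rule, with new
nonnegative mass inserted in each Type III block after the step.

Suppose that $|B_t|\le b$ for all $t$. Fix an integer $r$ with
$b\le r\le n/6$, and put
\[
W_r=\sum_{t=1}^D\bigl|B_t\cap\{0,\ldots,6r\}\bigr|^3,\qquad
\eta=\exp(-4W_r/r^3).
\]

\begin{lemma}[Survival]\label{lem:survival}
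Let $0\le t\le D$ and $|x-3r|\le r/2$. A particle at $x$ after step $t$ lies in
$\{1,\ldots,6r\}$ after step $D$ with probability at least $\eta$.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:any}]
We first show that
\begin{equation}\label{eq:master}
\MSE(D)\ge\frac1{25r}\exp\Bigl(-\frac{8W_r}{r^3}\Bigr).
\end{equation}
Write $U=U^D$. If $U=0$ the error is $1$, so assume $U_0>0$.

All mass is inserted at sites $x\le b\le r$. The set
$I=\{x:|x-3r|\le r/2\}$ contains at least $r$ consecutive sites. To the left of
$I$ a particle moves by at most $b\le r$ per step, since Type I blocks lie
beyond $5r$. An inserted particle that ends beyond $6r$ must therefore visit
$I$. Applying Lemma~\ref{lem:survival} at its first visit gives
\[
\Pr(\text{ends in }\{1,\ldots,6r\})\ge\eta\Pr(\text{visits }I)
\ge\eta\Pr(\text{ends beyond }6r).
\]
Summing over the inserted mass, we get $U_0-U_{6r}\ge\eta U_{6r}$. Hence
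$u_1+\cdots+u_{6r}=U_0-U_{6r}\ge\eta U_0/2$. Cauchy--Schwarz gives
$\kappa(U)\ge\eta^2/(24r)$, and \eqref{eq:kappa} gives \eqref{eq:master}.

Note that $\lfloor n/6\rfloor\ge k/12$. For \eqref{eq:any}, take
$r=\min\{\lceil bD^{1/3}\rceil,\lfloor n/6\rfloor\}$. Since $W_r\le b^3D$, we
have $W_r/r^3\le1+Cb^3D/k^3$. For \eqref{eq:anyp}, take
$r=\min\{\lceil\sqrt p\rceil,\lfloor n/6\rfloor\}$. Since $W_r\le7rp$, we have
$W_r/r^3\le7+Cp/k^2$. Both bounds now follow from \eqref{eq:master}.
\end{proof}

\subsection{A matching allocation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:any}]
Let $m=\lceil b/2\rceil$ and $J=\lceil n/m\rceil\asymp k/b$. Take
$B_1=\{0,\ldots,m-1\}$, so that $\kappa(U^1)=1/m$. Each later learner takes
whichever of the sets
\[
\{(j-1)m+1,\ldots,(j+1)m-1\}\cap\{1,\ldots,n\},\qquad1\le j\le J,
\]
decreases $\kappa$ the most. These sets have at most $2m-1\le b$ elements and
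omit $0$. Hence $U_0$ stays fixed, and $w=u/U_0$ stays nonnegative and
nonincreasing, with sum at most $1$. Extend $w$ by zeros beyond $n$.

Consider one step, with current value $\kappa=\|w\|^2$ and largest available
decrease $\Delta$. On the cell $\{(j-1)m+1,\ldots,jm\}$, let $\bar w_j$ be the
mean of $w$, and let $v_j$ be the sum of squared deviations from that mean.
Choice $j$ either averages $w$ over cells $j$ and $j+1$ or sets it to zero
there. In both cases,
\[
\Delta\ge v_j+v_{j+1}+\tfrac m2(\bar w_j-\bar w_{j+1})^2 .
\]
So $v_1\le\Delta$ and $0\le\bar w_j-\bar w_{j+1}\le\delta:=\sqrt{2\Delta/m}$.
The entries in cell $j+1$ are at most $\bar w_j$, and therefore
\[
\kappa\le\Delta+2m\sum_j\bar w_j^2 .
\]
We bound the sum in two ways. First, $m\sum_j\bar w_j\le1$, so
$\bar w_1^2=\sum_j(\bar w_j^2-\bar w_{j+1}^2)\le2\delta/m$ and
\[
m\sum_j\bar w_j^2\le\bar w_1\le(8\Delta/m^3)^{1/4}.
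\]
Also $\Delta\le\kappa\le1/m$ implies $\Delta\le(\Delta/m^3)^{1/4}$. Thus
$\kappa\le5(\Delta/m^3)^{1/4}$. Second, $\bar w_{J+1}=0$ gives
$\bar w_j\le J\delta$, and hence $\kappa\le5J^3\Delta$. Together,
\[
\Delta\ge\max\Bigl\{\frac{m^3\kappa^4}{625},\ \frac{\kappa}{5J^3}\Bigr\}.
\]
By the first term, $\kappa^{-3}$ grows by at least $3m^3/625$ per step while
$\kappa>0$. So $\kappa(U^D)\le C/(mD^{1/3})$, which settles the case
$D\le J^3$. For $D>J^3$, the second term gives
$\kappa(U^D)\le\frac C{mJ}\exp\bigl(-\frac{D-J^3}{5J^3}\bigr)$, as required.
\end{proof}

\subsection{Coefficient invariants for the cyclic allocation}

For the rest of this section the allocation is cyclic and $n\ge3$. Write
$U^{(p)}=U^{pk}$, $\kappa_p=\kappa(U^{(p)})$ and $g_p=u^{(p)}_1$. Then
$U^{(1)}=(1,0,\ldots,0)$ and $g_1=\kappa_1=1$. A pass visits
$\xi_n,\ldots,\xi_0$ in this order. With $U=U^{(p)}$ and $U'=U^{(p+1)}$,
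Lemma~\ref{lem:maps} gives
\begin{equation}\label{eq:pass}
U'_n=U_{n-1},\qquad
U'_i=\tfrac12(U_{i-1}+U'_{i+1})\quad(0<i<n),\qquad
U'_0=U'_1+g_{p+1},
\end{equation}
where $U_1'\ge U_0/2>0$ and $g_{p+1}U'_1=\sum_{i\ge2}(u'_i)^2$. Consequently,
for all $p\ge1$,
\begin{equation}\label{eq:g}
g_pU^{(p)}_0=\|u^{(p)}\|^2,\qquad\kappa_p=g_p/U_0^{(p)} .
\end{equation}
In terms of the masses,
\begin{equation}\label{eq:T}
u^{(p+1)}=\cT u^{(p)}+g_{p+1}e_1,\qquad(\cT u)_1=0,\qquad
(\cT u)_i=\sum_{j=i-1}^{n-1}2^{-(j-i+2)}u_j\quad(2\le i\le n).
\end{equation}
Equivalently, $v=\cT u$ satisfies $v_i=(u_{i-1}+v_{i+1})/2$ for $2\le i\le n$,
with $v_{n+1}=0$.

\begin{lemma}[Coefficient invariants]\label{lem:inv}
Let $S_p=\sum_{s\le p}g_s$ and $H_p=\sum_{s\le p}g_s^2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_{i=0}^{n-1}U_i^{(p)}=S_p$ and $\sum_{i=0}^{n-1}(U_i^{(p)})^2=H_p$.
\item The sequences $\kappa_p$, $U_0^{(p)}$ and $g_p$ are nonincreasing.
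\item $\kappa_p\le\sqrt{2/p}$.
\item For $p\le n^2$, we have $S_p\ge\sqrt p\,U_0^{(p)}/12$, \ $1\le H_p\le C$,
and $g_p\le Cp^{-3/4}$.
\end{enumerate}
\end{lemma}

\subsection{Long cyclic paths}

Set $\theta=\pi/n$, $\lambda=\cos^2\theta$, $q=n^2$ and $\Lambda=\lambda^q$.
Then $c\le\Lambda\le e^{-\pi^2}$ for all $n\ge3$.

\begin{lemma}[Spectrum of a pass]\label{lem:spec}
The vector $\phi_j=\cos^j(\theta)\sin(j\theta)$ satisfies
$\cT^\top\phi=\lambda\phi$. There is an absolute constant $C_1\ge1$ such that
$\|\cT^{lq}\|\le C_1\Lambda^l$ for all integers $l\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
Since $\kappa_p\le1$, we have $\MSE_p\asymp\kappa_p$. Suppose first that
$p\ge q$. Lemma~\ref{lem:inv} gives
\begin{equation}\label{eq:flat}
U_0^{(q)}/12\le S_q/n\le S_p/n\le U_0^{(p)}\le U_0^{(q)} .
\end{equation}
By \eqref{eq:T} and Lemma~\ref{lem:spec},
\[
\langle\phi,u^{(p)}\rangle=\phi_1\sum_{s\le p}g_s\lambda^{p-s}
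\ge\phi_1\lambda^pS_q .
\]
Now $\phi_1\ge1/n$, $\|\phi\|^2\le n$ and $U_0^{(p)}\le12S_q/n$. Cauchy--Schwarz
therefore yields $\kappa_p\ge\lambda^{2p}/(144n)$.

For the upper bound, note that $\cT$ is nonnegative and
$\cT\mathbf1+e_1\le\mathbf1$ entrywise. By induction,
$\sum_{a=0}^{q-1}\cT^ae_1\le\mathbf1$. Since $g_s$ is nonincreasing,
\eqref{eq:T} gives
\[
\|u^{(p+q)}-\cT^qu^{(p)}\|\le\sqrt n\,g_p .
\]
Put $x_l=\sqrt n\,\|u^{(lq)}\|/U_0^{(q)}$ for $l\ge1$. By \eqref{eq:g} and
\eqref{eq:flat},
\[
ng_{lq}/U_0^{(q)}\le12x_l^2,\qquad x_l^2\le n\kappa_{lq}\le144x_l^2 .
\]
Iterating over groups of $q$ passes, we obtain for $l\ge l_0\ge1$
\[
x_l\le C_1\Lambda^{l-l_0}x_{l_0}
+12C_1\sum_{j=l_0}^{l-1}\Lambda^{l-1-j}x_j^2 .
\]
Lemma~\ref{lem:inv}(c) gives $x_l^2\le\sqrt{2/l}$. We can therefore choose an
absolute constant $l_0$ with $48C_1^2x_{l_0}\le\Lambda(1-\Lambda)$. Induction
then gives $x_l\le2C_1x_{l_0}\Lambda^{l-l_0}$, because under this hypothesis
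the second term above is at most
\[
\frac{48C_1^3x_{l_0}^2}{\Lambda(1-\Lambda)}\Lambda^{l-l_0}
\le C_1x_{l_0}\Lambda^{l-l_0}.
\]
Since $\Lambda\ge c$, it follows that $\kappa_{lq}\le C\Lambda^{2l}/n$ for all
$l\ge1$. By monotonicity, $\kappa_p\le C\lambda^{2p}/n$ for all $p\ge q$.

For $p\le q$ we have $\lambda^{2p}\asymp1$, and the upper bound is
Lemma~\ref{lem:inv}(c). The lower bound is \eqref{eq:anyp} if $n\ge6$. If
$3\le n\le5$, it follows from $\kappa_p\ge\kappa_q\ge c$.
\end{proof}

\subsection{The exact constant}

Let $K(a)=(K_0(a),\ldots,K_n(a))$ be the result of applying \eqref{eq:pass} $a$
times to $(1,0,\ldots,0)$, with the term $g_{p+1}$ omitted. Put
$\cG(a,a')=\sum_{i<n}K_i(a)K_i(a')$. By linearity,
$U^{(p)}=\sum_{s\le p}g_sK(p-s)$. Together with Lemma~\ref{lem:inv}(a), this
gives
\begin{equation}\label{eq:rep}
U_0^{(p)}=\sum_{s\le p}g_sK_0(p-s),\qquad
H_p=\sum_{s,s'\le p}g_sg_{s'}\,\cG(p-s,p-s').
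\end{equation}

\begin{lemma}[Kernel estimates]\label{lem:kernel}
For $0\le a,a'\le n^2$, we have $K_0(a)\le C(a+1)^{-1/2}$ and
$\cG(a,a')\le C(a+a'+1)^{-1/2}$. If $P\to\infty$, $P/n^2\to0$,
$a/P\to\alpha>0$ and $a'/P\to\alpha'>0$, then
\[
\sqrt P\,K_0(a)\to\frac1{\sqrt{\pi\alpha}},\qquad
\sqrt P\,\cG(a,a')\to\frac1{\sqrt{\pi(\alpha+\alpha')}} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Take a sequence of pairs $(P,n)$ with $P\to\infty$ and $P/n^2\to0$. We may
assume $2P\le n^2$. By \eqref{eq:kappa}, it suffices to show that every such
sequence has a subsequence along which $\sqrt P\,\kappa_P\to c_\star$.

\emph{A limiting equation.}
Define $\gamma_P(s)=P^{3/4}g_{\lceil sP\rceil}$ on $(0,2]$. By
Lemma~\ref{lem:inv}, these functions are nonincreasing and at most
$Cs^{-3/4}$. By Helly's selection theorem, along a subsequence they converge
pointwise to a nonincreasing function $\gamma\ge0$, and $H_P\to H\in[1,C]$.
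Since $g_s^2\le Cs^{-3/2}$, we also have $H_{\lfloor tP\rfloor}\to H$ for every
$t\in(0,2]$.

With $p=\lfloor tP\rfloor$, the second identity in \eqref{eq:rep} reads
\[
H_p=\int_0^{p/P}\!\!\int_0^{p/P}\gamma_P(s)\gamma_P(s')\,
\sqrt P\,\cG\bigl(p-\lceil sP\rceil,\,p-\lceil s'P\rceil\bigr)\,ds\,ds' .
\]
On this domain $p-\lceil sP\rceil+1\ge(t-s)P/2$. By Lemma~\ref{lem:kernel}, the
integrand is therefore at most $C(ss')^{-3/4}(2t-s-s')^{-1/2}$, which is
integrable on $(0,t)^2$. Dominated convergence gives
\begin{equation}\label{eq:volterra}
\int_0^t\!\!\int_0^t\frac{\gamma(s)\gamma(s')}{\sqrt{\pi(2t-s-s')}}\,ds\,ds'=H
\qquad(0<t\le2).
\end{equation}

\emph{Solving the equation.}
For the function $s^{-3/4}$, the left side of \eqref{eq:volterra} is
independent of $t$, by scaling. So $\gamma_\star(s)=\beta s^{-3/4}$ solves
\eqref{eq:volterra} for some $\beta>0$. Define
\[
A(t)=\int_0^t(\gamma-\gamma_\star)(s)\,ds,\qquad
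Q_t(s)=\int_0^t\frac{(\gamma+\gamma_\star)(s')}{\sqrt{2t-s-s'}}\,ds' .
\]
The function $Q_t$ is finite, positive, continuous and nondecreasing on
$[0,t]$. Subtracting the two copies of \eqref{eq:volterra}, and using the
symmetry of the kernel, gives $\int_0^tQ_t\,dA=0$. Integration by parts turns
this into
\[
A(t)Q_t(t)=\int_0^tA(s)\,dQ_t(s).
\]
Suppose $A\not\equiv0$, and let $t>0$ maximize $|A|$ on $[0,2]$. Then
$|A(t)|Q_t(t)\le|A(t)|\,(Q_t(t)-Q_t(0))$, contradicting $Q_t(0)>0$. Hence
$\gamma=\gamma_\star$ almost everywhere. Since $\gamma$ is monotone and
$\gamma_\star$ is continuous, they agree on all of $(0,2)$.

\emph{The constant.}
We now know that $P^{3/4}g_P\to\gamma(1)=\beta$. The first identity in
\eqref{eq:rep}, with dominating function $Cs^{-3/4}(1-s)^{-1/2}$, gives
\[
P^{1/4}U_0^{(P)}\to\frac\beta{\sqrt\pi}\int_0^1s^{-3/4}(1-s)^{-1/2}\,ds
=\beta\,\frac{\Gamma(1/4)}{\Gamma(3/4)} .
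\]
By \eqref{eq:g}, $\sqrt P\,\kappa_P\to\Gamma(3/4)/\Gamma(1/4)$.
\end{proof}

\section{Regression with a Convex Loss}

We now work on the Gaussian instance, and identify $\sum_ja_jZ_j$ with
$a\in\R^k$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Strong convexity on the unit ball around $e_k$, and convexity along rays from
$e_k$, give
\begin{equation}\label{eq:growth}
L(a)-L(e_k)\ge\tfrac\mu2\min\{\|a-e_k\|^2,\|a-e_k\|\}.
\end{equation}
In particular, $L$ attains its minimum on every subspace $V$. Let $\hat a$ be
the projection of $e_k$ onto $V$, that is, the least squares predictor. We claim
that every minimizer of $L$ on $V$ has the same span as $\hat a$.

Write $a\in V$ as $\gamma\hat a+z$, with $z\in V$ orthogonal to $\hat a$. Then
$z\perp e_k$ as well, so $\sum_jz_jZ_j$ is independent of
$(\sum_j\hat a_jZ_j,Z_k)$. Jensen's inequality gives $L(a)\ge L(\gamma\hat a)$.
Suppose that equality holds with $z\ne0$. A nondegenerate Gaussian has full
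support, so $\ell(\cdot,y)$ is affine for almost every $y$. Then $L$ is affine,
contrary to \eqref{eq:reg}. Hence every minimizer is a multiple of $\hat a$.

The same use of Jensen's inequality gives $L(z)\ge L(0)$ for all $z\perp e_k$,
so $\nabla L(0)$ is parallel to $e_k$. It is nonzero, since $L$ is convex and
$L(0)>L(e_k)$. If $\hat a\ne0$, then
$\langle\hat a,e_k\rangle=\|\hat a\|^2>0$, so $0$ does not minimize $L$ on the
line through $\hat a$. This proves the claim.

By induction along the path, each learner has the same feasible subspace under
$\ell$ as under the squared loss. If its least squares error is $\varepsilon$,
then $\hat a_k=\|\hat a\|^2=1-\varepsilon$. Let
$\Phi(x,y)=\E\,\ell(xZ_k+yZ_1,Z_k)$. This function does not depend on $k$ and is
even in $y$. By rotational invariance, the learner's excess loss is
\[
\Psi(\varepsilon)=\min_{\gamma\in\R}
\Phi\bigl(\gamma\sqrt{1-\varepsilon},\,\gamma\sqrt\varepsilon\bigr)-\Phi(1,0).
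\]
This includes $\varepsilon=1$, where the minimum is attained at $\gamma=0$. The
line in this formula is at distance $\sqrt\varepsilon$ from $(1,0)$, so
\eqref{eq:growth} gives $\Psi(\varepsilon)\ge\mu\varepsilon/2$.

Now let $L$ be $C^2$ near $e_k$. By evenness, the Hessian of $\Phi$ at $(1,0)$
is diagonal. Its diagonal entries are positive, and the second is $\nu$.
Evaluating at $\gamma=(1-\varepsilon)^{-1/2}$ gives
$\Psi(\varepsilon)\le(\nu/2+o(1))\varepsilon$. By \eqref{eq:growth}, the
minimizing point is then within $O(\sqrt\varepsilon)$ of $(1,0)$, so its second
coordinate is $(1+o(1))\sqrt\varepsilon$. Taylor's formula gives the matching
lower bound. Finally, $\Psi\le\Phi(0,0)-\Phi(1,0)$ on $[0,1]$, so
$\Psi(\varepsilon)/\varepsilon$ is bounded.
\end{proof}

\subsection{Logistic Loss}

Here $L$ is $C^2$, with $\nabla^2L(a)=\E[\sigma'(a^\top Z)ZZ^\top]$ for
$Z=(Z_1,\ldots,Z_k)$. \citet[Section 5.2]{pal} verifies \eqref{eq:reg} with
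$\mu=0.048$. We have $\nu=\E[\sigma'(Z_k)Z_1^2]=\E\sigma'(Z_1)$.
Theorem~\ref{thm:logistic} follows by combining Theorem~\ref{thm:general} with
Theorems~\ref{thm:any}--\ref{thm:constant}.

\subsection{Huber Loss}

Fix $\delta>0$ and let $\ell(\hat y,y)=\rho(\hat y-y)$, where $\rho(x)=x^2/2$
for $|x|\le\delta$ and $\rho(x)=\delta|x|-\delta^2/2$ otherwise. Condition
\eqref{eq:reg} holds by \citet[Section 5.3]{pal}. Since
$L(a)=\E\rho(\|a-e_k\|Z_1)$, we get
$\Psi(\varepsilon)=\E\rho(\sqrt\varepsilon Z_1)=(\frac12+o(1))\varepsilon$.
Theorems~\ref{thm:any} and~\ref{thm:cyclic} therefore hold with constants
depending on $\delta$, and the limit in Theorem~\ref{thm:constant} becomes
$c_\star/2$.

\appendix
\section{Omitted Proofs for Section~\ref{sec:ls}}\label{app}

\subsection{Proof of Lemma~\ref{lem:maps}}

Each operation preserves $u\ge0$ and $U_n\ge0$. For the second assertion, use
induction on $t$, and write $U=U^{t-1}$. Either $U=0$ or $U_0>0$, so
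$\widehat Y_{t-1}$ and $f_U$ have the same span. The feasible predictors are
thus the $f_V$ with $V=\beta U$ outside $B_t$ for some $\beta\in\R$. If $U=0$
and $0\notin B_t$, they are all orthogonal to $Y$, and both $\widehat Y_t$ and
$U^t$ vanish.

Otherwise, by \eqref{eq:kappa}, we must minimize $\kappa(V)$ over feasible $V$
with $V_0\ne0$. By scale invariance and continuity, the infimum is unchanged if
we require $\beta=1$. Write $v_l=V_{l-1}-V_l$. The numerator $\|v\|^2$ is then a
constant plus a separate contribution from each block, and only a Type III run
can affect $V_0$. A Type I block contributes least when it is zero. A Type II
block has a fixed sum, so it contributes least when it is constant.

For a Type III run $\{0,\ldots,j\}$, it remains to minimize
\[
\frac{R+\sum_{l\le j+1}v_l^2}{\bigl(U_{j+1}+\sum_{l\le j+1}v_l\bigr)^2},
\qquad R=\sum_{l>j+1}v_l^2 .
\]
If $U_{j+1}=0$, then $R=0$ by monotonicity, and $v_l=1$ is optimal. If
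$U_{j+1}>0=R$, then $v_l=0$ is optimal. In the remaining case, Cauchy--Schwarz
shows that the ratio is at least $(U_{j+1}^2/R+j+1)^{-1}$, with equality at
$v_l=R/U_{j+1}$. \qed

\subsection{Proof of Lemma~\ref{lem:survival}}

A particle can be deleted, or leave $\{1,\ldots,6r\}$, only from the block of a
run containing $0$ or $6r$. For $1\le x\le6r$, let $h_t(x)$ be the probability
that a particle at $x$ after step $t$ is never in such a block during steps
$t+1,\ldots,D$. It suffices to bound $h_t(x)$ from below.

We have $h_D\equiv1$, and $h_{t-1}$ is obtained from $h_t$ by two kinds of
operations. We average over the block of each run contained in
$\{1,\ldots,6r-1\}$. We also set to zero an initial and a final segment, each
possibly empty and of length at most $b\le r$.

\paragraph{Unimodality.}
Every superlevel set $\{h_t\ge a\}$ with $a>0$ is an interval. Zeroing an end
segment preserves this property. Suppose we average over an interval $I$, and
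let $J$ be the old superlevel set. If the mean is at least $a$, then $J$ meets
$I$, and the new set $J\cup I$ is an interval. Otherwise $J$ does not contain
$I$, so the new set $J\setminus I$ is an interval.

\paragraph{The potential.}
Let $\omega_x=(\max\{2r-|x-3r|,0\})^2$, and put
\[
F_t=\sum_{x:\,\omega_x>0}\omega_x\log h_t(x).
\]
Then $F_D=0$. Zeroing does not affect the potential, since $\omega$ vanishes on
both end segments. Averaging keeps $h$ positive on the support of $\omega$.

Consider averaging over the block of a run of length $m$. Let $\bar h$ and
$\bar\omega$ be the means over its $m+1$ sites. If $\bar\omega=0$, the potential
is unchanged. Otherwise, $\log z\le z-1$ gives
$\sum_x\omega_x\log\frac{h(x)\bar\omega}{\bar h\,\omega_x}\le0$, where sums are
over the block and logarithmic terms with $\omega_x=0$ are omitted. The decrease
in potential is therefore
\[
\sum_x\omega_x\log\frac{h(x)}{\bar h}
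\le\sum_x\omega_x\log\frac{\omega_x}{\bar\omega}
\le\frac1{\bar\omega}\sum_x(\omega_x-\bar\omega)^2
=\frac{\sum_{x,y}(\omega_x-\omega_y)^2}{2(m+1)\bar\omega}.
\]
Since $\sqrt\omega$ is $1$-Lipschitz,
$(\omega_x-\omega_y)^2\le2m^2(\omega_x+\omega_y)$. So the decrease is at most
$2m^2(m+1)\le4m^3$. Summing over runs and steps gives $F_t\ge-4W_r$.

\paragraph{Conclusion.}
Let $|x-3r|\le r/2$. By unimodality, $h_t(y)\le h_t(x)$ either for all $y\le x$
or for all $y\ge x$. Each of these two sets has $\omega$-weight at least
$\sum_{j=1}^{\lceil3r/2\rceil}j^2\ge r^3$. Since $h_t\le1$, we obtain
$-4W_r\le F_t\le r^3\log h_t(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}

Write $U=U^{(p)}$, $U'=U^{(p+1)}$, $u=u^{(p)}$, $v=\cT u$ and
$R=\sum_{i\ge2}v_i^2=g_{p+1}U'_1$. Just before the last learner of pass $p+1$,
the masses are $\tilde v=(v_2,v_2,v_3,\ldots,v_n)$. In particular,
$U_1'=U_0-v_2$ and $\|\tilde v\|\le\|u\|$.

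\paragraph{(a)}
Both identities hold for $p=1$. For $0<i<n$, \eqref{eq:pass} gives
\[
2U'_i=U_{i-1}+U'_{i+1},\qquad
2(U'_i)^2=U_{i-1}^2+(U'_{i+1})^2-2v_{i+1}^2 .
\]
Sum over $i$, and use $U'_n=U_{n-1}$ and the induction hypothesis. This yields
\[
U'_1+\sum_{i=1}^{n-1}U'_i=S_p,\qquad
(U'_1)^2+\sum_{i=1}^{n-1}(U'_i)^2=H_p-2R .
\]
Since $U'_0-U'_1=g_{p+1}$ and $(U'_0)^2-(U'_1)^2=2R+g_{p+1}^2$, both identities
hold for $p+1$.

\paragraph{(b)}
The error is nonincreasing, so $\kappa_p$ is too. By \eqref{eq:g}, it suffices
to prove $U_0'\le U_0$. This is equivalent to $g_{p+1}\le v_2$, and hence to
$R\le v_2U_1'$.

Let $d_i=u_i-u_{i+1}$ for $1\le i<n$. We maintain the induction hypothesis that
no positive $d_i$ precedes a negative one. It holds for $u^{(1)}=e_1$. Put
$d'_i=v_i-v_{i+1}$ for $2\le i\le n$. Then $d'_n\ge0$, and
$d'_i=(d_{i-1}+d'_{i+1})/2$ for $2\le i<n$. If $d'_i<0$, then $d_j<0$ for some
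$j\ge i-1$. Hence $d_l\le0$ for all $l\le i-2$, and so $d'_l<0$ for all
$2\le l\le i$. This leaves two cases.
\begin{itemize}
\item All $d'_i$ are nonnegative. Then $R\le v_2\sum_{i\ge2}v_i\le v_2U'_1$.
\item $d'_2<0$. Since $u_1-v_2=d'_2$, we have $g_p<v_2$. Thus
$R+v_2^2\le\|u\|^2=g_pU_0\le v_2U_0$, and again $R\le v_2U_1'$.
\end{itemize}
In both cases the new first difference $g_{p+1}-v_2$ is nonpositive, so the
induction hypothesis also holds for $u^{(p+1)}$.

\paragraph{(c)}
Rescale so that $U_0=1$. Let $x=\|\tilde v\|^2$ and
$E=\sum_{i=2}^n(v_i-v_{i+1})^2$. The average that produces $v_i$ lowers the
squared norm by $2(v_i-v_{i+1})^2$, so $\kappa_p\ge x+2E$. The entries of
$\tilde v$ sum to at most $1$, and $v_{n+1}=0$. Therefore
\[
x^2\le\max_i\tilde v_i^2\le\sum_{i=2}^n|v_i^2-v_{i+1}^2|\le2\sqrt{xE},
\]
so $E\ge x^3/4$. With $y=\kappa_{p+1}\le x\le1$, we get
$\kappa_p\ge y+y^3/2$. If $y=0$ there is nothing to prove. Otherwise,
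\[
y^{-2}-\kappa_p^{-2}\ge\frac{1+y^2/4}{(1+y^2/2)^2}\ge\frac12 .
\]
The claim follows from $\kappa_1=1$.

\paragraph{(d)}
Cauchy--Schwarz gives $U_0-U_i\le U_0\sqrt{i\kappa_p}$. By (c), $U_i\ge U_0/2$
for $0\le i\le\sqrt p/6$, and these indices are below $n$. By (a),
$S_p\ge\sqrt p\,U_0/12$ and $H_p\ge\sqrt p\,U_0^2/24$. Hence
\[
H_p-H_{p-1}=g_p^2=\kappa_p^2U_0^2\le48p^{-3/2}H_p .
\]
Also $1\le H_p\le p$ by (b). For $25<p\le n^2$, it follows that
$H_p\le25\prod_{s>25}(1-48s^{-3/2})^{-1}\le C$. The last display now gives
$g_p\le Cp^{-3/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:spec}}

By \eqref{eq:T}, the vector $\psi=\cT^\top\phi$ is determined by $\psi_n=0$ and
$2\psi_j=\psi_{j-1}+\phi_{j+1}$ for $1\le j<n$, with $\psi_0=0$. The vector
$\lambda\phi$ satisfies these equations, because $\phi_0=\phi_n=0$ and
$\sin((j-1)\theta)+\sin((j+1)\theta)=2\cos\theta\sin(j\theta)$.

Let $\cP$ be the transition matrix of simple random walk on $\{1,\ldots,n-1\}$,
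killed at $0$ and $n$. Set $\cP^t(x,j)=0$ if $t<0$ or $x\in\{0,n\}$. For
$a\ge1$, the last column of $\cT^a$ is zero, and we claim that
\[
\cT^a(i,j)=\tfrac12\,\cP^{2a+j-i-1}(i-1,j)\qquad(1\le i\le n,\ 1\le j<n).
\]
For $a=1$ this is \eqref{eq:T}. For $a\ge2$, the recursion stated after
\eqref{eq:T} becomes
\[
\cP^t(x,j)=\tfrac12\cP^{t-1}(x-1,j)+\tfrac12\cP^{t-1}(x+1,j),
\qquad x=i-1,\quad t=2a-2+j-x .
\]
This first-step identity holds unless $t=0$ and $x=j$, which is impossible for
$a\ge2$. The claim follows by induction.

The symmetric matrix $\cP$ has eigenvalues $\cos(m\theta)$ for $1\le m<n$. Its
normalized eigenvectors have entries of absolute value at most $\sqrt{2/n}$.
The function $e^{x^2/2}\cos x$ decreases on $[0,\pi/2]$, so
$\cos(m\theta)\le e^{-(m^2-1)\theta^2/2}\cos\theta$ for $1\le m\le n/2$. For
$t\ge n^2$, it follows that
\[
\cP^t(x,j)\le\frac4n\cos^t(\theta)\sum_{m\ge1}e^{-(m^2-1)\pi^2/2}
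\le\frac Cn\cos^t(\theta).
\]
If $a\ge q$, all the exponents $2a+j-i-1$ are at least $2a-n\ge n^2$. Since
$\cos^{-n}(\theta)\le C$, every entry of $\cT^a$ is at most $C\lambda^a/n$.
Thus $\|\cT^a\|\le C\lambda^a$, which proves the bound for $l\ge1$. The case
$l=0$ is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

Let $\zeta_t$ be simple random walk on $\mathbb Z$ started at $0$. Then
\[
K_i(a)=\Pr(\zeta_{2a-i}\equiv i\bmod 2n),
\]
with the value $0$ when $2a<i$. Indeed, the right side is $(1,0,\ldots,0)$ at
$a=0$. It satisfies \eqref{eq:pass} without the term $g_{p+1}$, by conditioning
on the last step and using symmetry about $0$ and $n$.

For $0\le i\le n$, unimodality of the binomial law shows that the points
$i+2nm$ with $m\ne0$ have total probability $O(1/n)$. Therefore
\begin{equation}\label{eq:wrap}
K_i(a)=\Pr(\zeta_{2a-i}=i)+O(1/n).
\end{equation}
This gives $K_0(a)\le C(a+1)^{-1/2}$ for $a\le n^2$. The updates defining
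$K(a)$ keep it nonincreasing in $i$, and the linear computation in the proof of
Lemma~\ref{lem:inv}(a) gives $\sum_{i<n}K_i(a)=1$. Hence
\[
\cG(a,a')\le\min\{K_0(a),K_0(a')\}\le C(a+a'+1)^{-1/2}.
\]

For the limits, consider the probability density on $[0,\infty)$ that equals
$\sqrt P\,K_{\lfloor x\sqrt P\rfloor}(a)$ for $x<n/\sqrt P$ and vanishes
elsewhere. By \eqref{eq:wrap} and the de Moivre--Laplace local limit theorem, it
converges at every $x\ge0$ to the probability density
$e^{-x^2/(4\alpha)}/\sqrt{\pi\alpha}$. Taking $x=0$ gives the first limit. By
Scheff\'e's lemma, the convergence also holds in $L^1$. The densities are
uniformly bounded, so
\[
\sqrt P\,\cG(a,a')\to
\int_0^\infty\frac{e^{-x^2/(4\alpha)-x^2/(4\alpha')}}{\pi\sqrt{\alpha\alpha'}}\,dx
=\frac1{\sqrt{\pi(\alpha+\alpha')}} ,
\]
which is the second limit. \qed

\begin{thebibliography}{11}

\bibitem[Barron et~al.(2008)]{bcdd}
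A.~Barron, A.~Cohen, W.~Dahmen, and R.~DeVore.
Approximation and learning by greedy algorithms.
\emph{Annals of Statistics}, 36(1):64--94, 2008.

\bibitem[Bateni et~al.(2026a)]{bateni-class}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
Networked information aggregation for binary classification.
In \emph{ICML}, 2026. arXiv:2605.01082.

\bibitem[Bateni et~al.(2026b)]{bateni-rates}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
Optimal rates for agentic networked information aggregation.
arXiv:2609.05318, 2026.

\bibitem[Bateni et~al.(2026c)]{bateni-networks}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
Optimal networks for agentic information aggregation.
arXiv:2609.35537, 2026.

\bibitem[Florescu et~al.(2017)]{fpr}
L.~Florescu, Y.~Peres, and M.~Z. R\'acz.
Optimal control for diffusions on graphs. arXiv:1703.09892, 2017.

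\bibitem[Kearns et~al.(2026)]{krr}
M.~Kearns, A.~Roth, and E.~Ryu.
Networked information aggregation via machine learning.
In \emph{SODA}, 2026. arXiv:2507.09683.

\bibitem[Li and Duan(1989)]{li-duan}
K.-C. Li and N.~Duan.
Regression analysis under link violation.
\emph{Annals of Statistics}, 17(3):1009--1052, 1989.

\bibitem[Movassagh et~al.(2022)]{msw}
R.~Movassagh, M.~Szegedy, and G.~Wang.
Repeated averages on graphs. arXiv:2205.04535, 2022.

\bibitem[Nash(1958)]{nash}
J.~Nash.
Continuity of solutions of parabolic and elliptic equations.
\emph{American Journal of Mathematics}, 80(4):931--954, 1958.

\bibitem[Pal(2026)]{pal}
A.~Pal.
Optimal lower bounds for networked information aggregation.
arXiv:2608.15472, 2026.

\bibitem[Paterson et~al.(2009)]{overhang}
M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler, and U.~Zwick.
Maximum overhang.
\emph{American Mathematical Monthly}, 116(9):763--787, 2009.

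\end{thebibliography}
\end{document}
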